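\documentclass[a4paper,aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cE}{\mathcal E}
\newcommand{\tO}{\tilde O}
\allowdisplaybreaks

\begin{document}
\title{A replica-free proof of the finite size expansion in the random assignment problem, with a corrected $1/N$ term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove an expansion, with error $o(1/N)$, of the rescaled average optimal cost of the $N\times N$ random assignment problem. The costs are independent and nonnegative, with a finite moment of some positive order. Near the origin their common density is $w^r$ times a nonvanishing analytic function, with any $r>-1$. A counting argument gives the exact law of the dual potentials, and a second order Taylor expansion then gives the corrections. We obtain the replica formula of Caracciolo, D'Achille, Malatesta and Sicuro with one further term of order $1/N$. This term vanishes for $r=0$ and is strictly negative for all sufficiently large $r$, so the replica formula is not valid in general without it.
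\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

An instance of the \emph{assignment problem} is an $N\times N$ matrix of costs $w_{ij}\ge0$, and its optimal cost is the minimum of $\sum_iw_{i\pi(i)}$ over all permutations $\pi$. We take independent entries with a common density $\rho$, given near the origin by a convergent series
\begin{equation}\label{rho}
\rho(w)=w^r\sum_{k\ge0}\eta_kw^k,\qquad r>-1,\quad\eta_0>0.
\end{equation}
We set $d\coloneqq r+1$ and study
\[
\hat E_r(N)\coloneqq N^{-r/d}\;\E\min_\pi\sum_{i=1}^Nw_{i\pi(i)}.
\]
We assume that $\E w^\alpha<\infty$ for some $\alpha>0$. Otherwise even the smallest entry of a row has infinite mean.

M\'ezard and Parisi computed the limit of $\hat E_r(N)$ with replicas \cite{MP85}. Aldous proved their value for $r=0$ \cite{Aldous}, and for exponential costs the average is known at every $N$ \cite{LW,NPS}. Rigorous results on the leading order for other $r$ are due to W\"astlund \cite{Wastlund}, Larsson \cite{Larsson}, Salez \cite{Salez} and, at positive temperature, Shkrob \cite{Shkrob}. The finite size corrections were computed with replicas in Refs.~\cite{MP87,PR} for $r=0$, and by Caracciolo, D'Achille, Malatesta and Sicuro \cite{CDMS} for the general law \eqref{rho}. We know of no earlier rigorous treatment of the general expansion.

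To state the result, let $\theta$ be the Heaviside function, let $x_\pm\coloneqq\max(\pm x,0)$, and put
\[
h(x)\coloneqq\frac{x^r\theta(x)}{\Gamma(d)},\qquad H(x)\coloneqq\frac{x_+^d}{\Gamma(d+1)},\qquad
(\kappa\star g)(x)\coloneqq\int\kappa(x+y)g(y)\dd y .
\]
Integrals without limits are over $\R$. We shall show that the M\'ezard--Parisi equation
\begin{equation}\label{MP}
G=h\star f,\qquad f\coloneqq\e^{-G},
\end{equation}
has a unique finite nondecreasing solution. The four integrals of Ref.~\cite{CDMS}, written without fractional derivatives, are
\[
J_r^{(r+1)}=\int Gf,\qquad J_r^{(r)}=\int f\,(H\star f),\qquad J_r^{(0)}=\int G(x)G(-x)\dd x,\qquad J_r^{(r+3)}=\int G'^2f.
\]
On the space $L^2(f)$, with scalar product $\langle\varphi,\psi\rangle\coloneqq\int\varphi\psi f$, we define
\[
T\varphi\coloneqq h\star(f\varphi),\qquad A\varphi\coloneqq H\star(f\varphi).
\]
We shall see that $T$ has an orthonormal eigenbasis $\varphi_0,\varphi_1,\dots$, with $\varphi_0\propto G'$ and eigenvalues $\lambda_0=1$ and $\sup_{m\ge1}|\lambda_m|<1$.

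\begin{theorem}
Let $\rho$ satisfy Eq.~\eqref{rho} and have a finite moment of some positive order. Put $\sigma\coloneqq[\eta_0\Gamma(d)]^{-1/d}$. Then, as $N\to\infty$,
\begin{subequations}\label{main}
\begin{equation}
\hat E_r(N)=\sigma d\,J_r^{(r+1)}+\sum_{k=1}^{\lfloor d\rfloor}\frac{\Delta\phi_r^{(k)}}{N^{k/d}}+\Delta\hat F_r^T+\Delta\hat F_r^F+\frac{\sigma R_r}{N}+o\Big(\frac1N\Big),
\end{equation}
where
\begin{gather}
\Delta\hat F_r^T=-\frac\sigma N\,\frac{\Gamma(2d)}{d\,\Gamma(d)^2}\,J_r^{(0)},\qquad
\Delta\hat F_r^F=-\frac\sigma N\,\frac1{2J_r^{(r+3)}},\\
R_r\coloneqq\sum_{m\ge1}\frac{\lambda_m\langle\varphi_m,A\varphi_m\rangle-\langle\varphi_m,G\rangle^2}{1-\lambda_m^2}.\label{R}
\end{gather}
The series converges absolutely. The coefficient $\Delta\phi_r^{(k)}$ depends only on $r,\eta_0,\dots,\eta_k$, and it vanishes if $\eta_1=\dots=\eta_k=0$. For $r\ge0$,
\begin{equation}
\Delta\phi_r^{(1)}=-\frac{\eta_1}{\eta_0}\,\sigma^2d\,J_r^{(r)}.
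\end{equation}
\end{subequations}
Finally,
\begin{equation}\label{Rvalues}
R_0=0,\qquad\lim_{r\to\infty}r^2R_r=\frac{[\zeta(2)-1][\zeta(2)-2]}{\e}<0.
\end{equation}
\end{theorem}

The main result of Ref.~\cite{CDMS} is Eq.~\eqref{main} without $R_r$. The theorem confirms it in full for $r=0$, and confirms all its terms larger than $1/N$ for every $r>-1$. However, \emph{its $1/N$ coefficient is incorrect for all sufficiently large $r$}, so that statement cannot be proved as printed. A counterexample is the law $d\,w^r$ on $[0,1]$, for which all the $\Delta\phi_r^{(k)}$ are absent both here and in Ref.~\cite{CDMS}. The discrepancy appears to arise as follows. Parisi and Rati\'eville met a sum over the same eigenfunctions and showed that each term vanishes, using the explicit form of $G$ at $r=0$ \cite[Appendix A.1]{PR}. Ref.~\cite{CDMS} relies on that cancellation for every $r$.

The proof uses no replicas, temperature or infinite trees, and quotes only textbook results. Its main step is Lemma~\ref{lem:simplex}: after deleting one row, the probabilities with which a new row would be matched to the $N$ columns form a \emph{uniform} point of the simplex. We have not found this fact in the literature, but it has close relatives. The optimal costs with one column deleted are central in Ref.~\cite{NPS}, and the corresponding matchings are known to form a spanning tree \cite{CSS}. Our count resembles Postnikov's bijection between left and right degree vectors of trees \cite{Postnikov}, and its conclusion resembles Tukey's statistically equivalent blocks \cite{Tukey}. The closest work in strategy is Mordant's central limit theorem for uniform costs \cite{Mordant}, which starts from an exact density of the dual potentials and linearizes in them. Our Taylor expansion is of the kind introduced by von Mises \cite{vonMises}.

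Section~\ref{sec:exact} gives an exact expression for the average cost. Section~\ref{sec:fsc} expands it, proving Eqs.~\eqref{main} and $R_0=0$. Section~\ref{sec:large} proves the limit in Eq.~\eqref{Rvalues}, and Section~\ref{sec:conc} concludes. The appendices contain the proofs of the auxiliary estimates.

\section{The dual potentials}\label{sec:exact}

Let $N\ge2$, and let the rows of the matrix be independent vectors with a common density on $\R^N$. Let $\pi_j$ be an optimal assignment of the first $N-1$ rows to the columns other than $j$, and call its cost $-v_j$. We say that a row $w$ \emph{prefers} the columns $l$ that minimize $w_l-v_l$. Let $p_j$ be the probability, given $v$, that a new independent row prefers column $j$.

\begin{lemma}\label{lem:simplex}
The vector $(p_1,\dots,p_N)$ is uniformly distributed on the simplex $\{p_j\ge0,\ \sum_jp_j=1\}$.
\end{lemma}

\begin{proof}
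We first check that $\pi_j$ sends each row $i<N$ to a preferred column. Let $m=\pi_j(i)$ and let $l$ be any column. Superpose $\pi_j$ and $\pi_l$, remove one edge $(i,m)$, and add an edge $(i,l)$. In the resulting multigraph the columns $j$ and $m$ have degree one, and all other vertices have degree two. Taking alternate edges splits it into an assignment avoiding $j$ and one avoiding $m$. Hence $-v_j-v_l-w_{im}+w_{il}\ge-v_j-v_m$, that is, $w_{im}-v_m\le w_{il}-v_l$. Since $\pi_m(i)\ne m$, each of these $N-1$ rows prefers at least two columns.

Now take $N-1+M$ independent rows. Every subset $I$ of $N-1$ rows defines potentials $v^I$. Almost surely each of the $M$ rows outside $I$ prefers exactly one column with respect to $v^I$. Let $n_l^I$ be the number of these rows that prefer $l$.

We claim that, for a given matrix, the vector $n^I$ determines $I$. Consider the ways of distributing all the rows so that column $l$ receives $n^I_l+1-\delta_{lj}$ of them. Each costs at least
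\[
\sum_i\min_l(w_{il}-v^I_l)+\sum_l(n^I_l+1)v^I_l-v^I_j .
\]
This bound is attained by using $\pi_j$ on $I$ and the preferred columns outside $I$. The minimum depends only on $n^I$ and $j$, so $n^I$ determines $v^I$ up to an additive constant. It therefore determines $I$, which is the set of rows with more than one preferred column.

There are $\binom{N-1+M}{N-1}$ subsets $I$, and equally many vectors of $N$ nonnegative integers with sum $M$. Thus $I\mapsto n^I$ is almost surely a bijection. The rows are exchangeable, so for a fixed $I$ the vector $n^I$ is uniformly distributed. As $M\to\infty$, $n^I/M\to p$ by the law of large numbers.
\end{proof}

The optimal cost of the full matrix is $\min_j(w_{Nj}-v_j)$, so the last row is matched to its preferred column. Let $\cE$ be the mean cost paid by this row, given $v$. By symmetry among the rows, the average optimal cost is $N\,\E\cE$.

\subsection{The integral equations at finite $N$}\label{sec:finite}

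Changing the law of the costs beyond a fixed $\delta>0$ has an exponentially small effect on $\hat E_r(N)$ (Appendix~\ref{app:prob}). We may therefore assume that the hazard rate $\rho(w)/\int_w^\infty\rho$ equals $\eta_0w^r\mu(w)$, with $\frac12\le\mu\le2$ everywhere and $\mu=1$ beyond $\delta$. By Eq.~\eqref{rho}, for some $\gamma\in(0,1]$ and all $w>0$,
\[
\mu(w)=1+\sum_{k=1}^{\lfloor d\rfloor}\frac{\eta_k}{\eta_0}w^k+\frac{\eta_0w^d}{d}+O(w^{d+\gamma}).
\]
We measure costs in units of $\varepsilon\coloneqq\sigma N^{-1/d}$. Then $\hat E_r(N)=\sigma\,\E\cE$, and the hazard rate is $h_N/N$, where, uniformly in $x>0$,
\begin{equation}\label{hN}
h_N(x)\coloneqq h(x)\mu(\varepsilon x)=h(x)\Big[1+\sum_{k=1}^{\lfloor d\rfloor}\frac{\eta_k}{\eta_0}(\varepsilon x)^k+\frac{H(x)}N+o\Big(\frac1N\Big)(1+x)^{d+1}\Big].
\end{equation}

Put $\xi_j\coloneqq Np_j$ and
\[
S(t)\coloneqq\frac{\#\{j:\xi_j>t\}}N,\qquad s(x)\coloneqq\frac{\#\{j:v_j>x\}}N,\qquad b\coloneqq h_N\star s,\qquad a\coloneqq h_N\star\e^{-b}.
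\]
Given $v$, the variable $U\coloneqq\min_j(w_{Nj}-v_j)$ satisfies $\Prob(U>x)=\e^{-b(x)}$, and
\[
\xi_j=\int h_N(x+v_j)\e^{-b(x)}\dd x=a(v_j).
\]
The function $a$ is strictly increasing, so $s=S(a)$. We obtain the exact equations
\begin{equation}\label{system}
a=h_N\star\e^{-b},\qquad b=h_N\star S(a).
\end{equation}
The cost $\cE$ is the conditional mean of $U$ plus $\sum_jp_jv_j$. We write both as integrals of tails and use $N^{-1}\sum_j\xi_j\mathbf 1_{\xi_j>t}=tS(t)+\int_t^\infty S$. This gives
\begin{equation}\label{energy}
\cE=\int\Big[\e^{-b}+aS(a)+\int_a^\infty S-2\theta(-x)\Big]\dd x .
\end{equation}
Adding a constant to all the $v_j$ leaves $S$ and $\cE$ unchanged, and replaces $(a,b)$ by a \emph{shift} $(a(\cdot+u),b(\cdot-u))$.

All the randomness now lies in $S$, whose law is given by Lemma~\ref{lem:simplex} and does not depend on $\rho$. Write $Z(t)\coloneqq S(t)-\e^{-t}$. For any fixed $L$ there is an event $\Omega_N$, of probability $1-O(N^{-L})$, on which
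\begin{equation}\label{good}
\max_j\xi_j\le C\ln N,\qquad|Z(t)-Z(t')|\le C\ln N\Big(\sqrt{|t-t'|/N}+1/N\Big)\quad\text{for all }t,t'\ge0
\end{equation}
(Appendix~\ref{app:prob}). Here and below $c$ and $C$ are positive constants independent of $N$, and $\tO$ denotes a bound up to powers of $\ln N$. Since $Z(0)=0$, on $\Omega_N$ we have $\sup|Z|=\tO(N^{-1/2})$ and, for large $N$ and a constant $c_0>0$,
\begin{equation}\label{Sbound}
S(1)\ge\tfrac14,\qquad S(t)\le2\e^{-c_0t}.
\end{equation}

\subsection{The limit equation and its linearization}

Let $X\subset L^2(f)$ be the Banach space of continuous functions with finite norm
\[
\|y\|\coloneqq\sup\frac{|y|}{\omega},\qquad\omega(x)\coloneqq\frac{(1+x_+)^{2d+2}}{(1+x_-)^2}.
\]
If $|\kappa(w)|\le h(w)(1+|w|)^{d+1}$ and $|g(y)|\le\e^{-cy_+^d}$, then
\begin{equation}\label{smooth}
|(\kappa\star g)(x)|\le C(1+x_+)^{2d+1}\e^{-cx_-^d/2},\qquad\text{and so}\quad\|\kappa\star g\|\le C.
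\end{equation}
To see this, write $\kappa\star g=\int_0^\infty\kappa(w)g(w-x)\dd w$. For $x>0$ split the integral at $w=2x$, and for $x<0$ use $2(w+|x|)^d\ge w^d+|x|^d$.

The next two lemmas are proved in Appendices~\ref{app:G} and~\ref{app:T}.

\begin{lemma}\label{lem:G}
Equation~\eqref{MP} and the equation $G_N=h_N\star\e^{-G_N}$ each have a unique finite nondecreasing solution. The pair in Eq.~\eqref{system} can be shifted so that $a(0)=G_N(0)$. Then, uniformly on $\Omega_N$, each of the functions $g=G_N,a,b$ satisfies $\|g-G\|\to0$ and, for large $N$,
\begin{equation}\label{envelope}
cx_+^d-C\le g(x)\le C(1+x_+)^d\e^{-cx_-^d}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:T}
We have $G'\in X$, $G'>0$ and $TG'=G'$. The operator $T$ is compact on $X$, and both $T$ and $A$ are compact and self-adjoint on $L^2(f)$. On $L^2(f)$ the eigenvalue $1$ of $T$ is simple, and the others lie in $(-1,1)$.
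\end{lemma}

By the Fredholm alternative, $1+T$ is invertible on $X$. The map $(y,z)\mapsto(y+Tz,z+Ty)$ has closed range, and its kernel is spanned by $(G',-G')$. Hence
\begin{equation}\label{fredholm}
\|y\|+\|z\|\le C\big(\|y+Tz\|+\|z+Ty\|\big)\qquad\text{whenever }y(0)=0.
\end{equation}
If $g$ and $\tilde g$ obey Eq.~\eqref{envelope}, the mean value theorem and Eqs.~\eqref{hN} and \eqref{smooth} give
\begin{equation}\label{linear}
\big\|h_N\star(\e^{-g}-\e^{-\tilde g})+T(g-\tilde g)\big\|\le C\big(\varepsilon+N^{-1}+\|g-G\|+\|\tilde g-G\|\big)\|g-\tilde g\| .
\end{equation}

\section{Finite size corrections}\label{sec:fsc}

Put $f_N\coloneqq\e^{-G_N}$. Replacing $S(t)$ by $\e^{-t}$ in Eqs.~\eqref{system} and \eqref{energy} gives the deterministic quantity
\[
\cE_N\coloneqq\int\big[2f_N+G_Nf_N-2\theta(-x)\big]\dd x .
\]
We define $\cE_\infty$ in the same way from $G$, and evaluate in turn $\cE_\infty$, $\cE_N-\cE_\infty$ and $\E\cE-\cE_N$.

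Let $\xi$ be a standard exponential variable and $V\coloneqq G^{-1}(\xi)$. Then $\Prob(V>x)=f(x)$ and $G(x)=\E H(x+V)$. Integrating tails gives $\cE_\infty=2\E V+\int Gf$ and $\E[VG(V)]=\E V+\int Gf$. Let $V'$ be an independent copy of $V$. Since $(xH)''=(d+1)h$,
\[
2\E[VG(V)]=\E[(V+V')H(V+V')]=(d+1)\int f\,(h\star f)=(d+1)\int Gf .
\]
Therefore $\cE_\infty=d\,J_r^{(r+1)}$, which is the leading term of Eq.~\eqref{main}.

Both differences will involve the error of the trapezoidal rule,
\[
\tau(y)\coloneqq\e^{-y}-1+\tfrac12y(1+\e^{-y})=\tfrac1{12}y^3+O(y^4).
\]

\subsection{Corrections due to the shape of the law}

Let $y\coloneqq G_N-G$. Subtracting the equations for $G_N$ and $G$ gives the first identity below. The symmetry $\int g\,(\kappa\star\tilde g)=\int\tilde g\,(\kappa\star g)$ gives the second:
\begin{align}
(1+T)y&=(h_N-h)\star(f\e^{-y})+h\star\big[f(\e^{-y}-1+y)\big],\label{ydet}\\
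\cE_N-\cE_\infty&=2\int f\tau(y)-\int(G_Nf-Gf_N)=2\int f\tau(y)-\int f\e^{-y}\,\big[(h_N-h)\star f\big].\label{Edet}
\end{align}
We may Taylor expand in $y$ in both identities, because by Eq.~\eqref{envelope} the remainder of order $j$ of $f\e^{-y}$ is $O(\|y\|^j\omega^j\e^{-cx_+^d})$.

Since $\|y\|\to0$ and $1+T$ is invertible, Eq.~\eqref{ydet} gives $\|y\|=O(\varepsilon+N^{-1})$. Suppose that, up to $O(\varepsilon^j+N^{-1})$, the function $y$ is a polynomial in $\varepsilon$ with coefficients in $X$ and no constant term. Substituting this into the right side of Eq.~\eqref{ydet} gives the same statement for $j+1$. Hence
\[
y=\sum_{k=1}^{\lfloor d\rfloor}\varepsilon^ky_k+O(N^{-1}).
\]
In Eq.~\eqref{Edet} the error $O(N^{-1})$ is always multiplied by a factor tending to zero. With Eq.~\eqref{hN} we get
\begin{equation}\label{shape}
\cE_N-\cE_\infty=\sum_{k=1}^{\lfloor d\rfloor}c_k\varepsilon^k-\frac1N\int f\,\big[(hH)\star f\big]+o\Big(\frac1N\Big).
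\end{equation}
By construction $c_k$ is a polynomial in $\eta_1/\eta_0,\dots,\eta_k/\eta_0$ without constant term, and we set $\Delta\phi_r^{(k)}\coloneqq\sigma^{k+1}c_k$. With $u_k\coloneqq(\eta_k/\eta_0)\,(x^kh)\star f$ and $xh=dH$, the first two coefficients, when present, are
\[
c_1=-\int fu_1=-\frac{\eta_1}{\eta_0}\,d\,J_r^{(r)},\qquad c_2=-\int fu_2+\langle u_1,(1+T)^{-1}u_1\rangle .
\]
Euler's Beta integral gives
\[
(hH)(u+u')=\frac{\Gamma(2d)}{d\,\Gamma(d)^2}\int h(u+x)h(u'-x)\dd x .
\]
So the term containing $hH$ in Eq.~\eqref{shape}, multiplied by $\sigma$, is $\Delta\hat F_r^T$.

\subsection{Correction due to the fluctuations of the potentials}

We work on $\Omega_N$, and now put
\[
y\coloneqq a-G_N,\qquad z\coloneqq b-G_N,\qquad W\coloneqq h_N\star Z(G_N),\qquad D(t)\coloneqq\int_t^\infty Z .
\]
By Eqs.~\eqref{Sbound} and \eqref{envelope}, the functions integrated below are $O(\e^{-cx^d})$ at $+\infty$. The region $x>\ell\coloneqq(\ln N)^{2/d}$ therefore contributes less than any power of $1/N$. The region $x\le\ell$ costs only logarithmic factors, since $\sup_{x\le\ell}\omega$, $\int_{-\infty}^\ell\omega$ and $\|h\star\mathbf 1_{x\le\ell}\|$ are all $\tO(1)$.

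Equations~\eqref{system} read
\[
y=h_N\star(\e^{-b}-f_N),\qquad z=h_N\star(\e^{-a}-f_N)+h_N\star Z(a),
\]
and the last term has norm $\tO(N^{-1/2})$. Lemma~\ref{lem:G} and Eqs.~\eqref{fredholm} and \eqref{linear} give $\|y\|+\|z\|=\tO(N^{-1/2})$. By Eq.~\eqref{good}, for $x\le\ell$ the function $Z$ then varies by $\tO(N^{-3/4})$ between $G_N(x)$ and $a(x)$. Put $\beta\coloneqq\min(\frac14,\frac1d)$. Using Eq.~\eqref{linear} again, both $y+Tz$ and $z+Ty-W$ have norm $\tO(N^{-1/2-\beta})$. Hence
\begin{equation}\label{response}
\|(1-T^2)z-W\|=\tO(N^{-1/2-\beta}).
\end{equation}

We turn to the cost. The symmetry of $\star$ gives
\[
\int\big[aS(a)-G_Nf_N\big]=\frac12\int\big[S(a)+f_N\big]y+\frac12\int\big[\e^{-b}+f_N\big]z .
\]
Inserting this into Eq.~\eqref{energy}, and using $D'=-Z$, we find
\begin{equation}\label{trapezoid}
\cE-\cE_N=\int\Big[D(a)+\tfrac12Z(a)y+f_N\tau(y)+f_N\tau(z)\Big]=\int D(G_N)-\frac12\int Z(G_N)y+\tO(N^{-5/4}).
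\end{equation}
Let $Q$ be the bounded operator on $L^2(f)$ that annihilates $\varphi_0$ and equals $(1-T^2)^{-1}$ on its orthogonal complement. By symmetry, by Eq.~\eqref{response}, and because $(1-T^2)Q(1-T^2)=1-T^2$,
\[
-\int Z(G_N)y=\int W(f_N-\e^{-b})=\langle W,z\rangle+\tO(N^{-1-\beta})=\langle W,QW\rangle+\tO(N^{-1-\beta}).
\]

Outside $\Omega_N$, the quantities $\cE$, $\int|D(G_N)|$ and $\|W\|$ are bounded by a power of $N$ that does not depend on $L$. Indeed, $\cE$ is at most the mean sum of a row, $|Z|\le1$, $|D(t)|\le\min(t,1)$, and $S(t)=0$ for $t\ge N$. Choosing $L$ large, we conclude that
\begin{equation}\label{second}
\E\cE-\cE_N=\E\int D(G_N)+\frac12\,\E\langle W,QW\rangle+o\Big(\frac1N\Big).
\end{equation}

It remains to compute two moments of a uniform point of the simplex. With $q(t)\coloneqq(1-t/N)_+^{N-1}$ we have $\Prob(\xi_1>t,\,\xi_2>t')=q(t+t')$. First,
\[
N\,\E D(t)=N\big[(1-t/N)_+^N-\e^{-t}\big]\longrightarrow-\tfrac12t^2\e^{-t},
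\]
and the left side is at most $t^2\e^{-t}$ in absolute value. Since $\langle G,G'\rangle=\int_0^\infty t\e^{-t}\dd t=1$, dominated convergence and Parseval's identity give
\begin{equation}\label{bias}
N\,\E\int D(G_N)\longrightarrow-\frac12\langle G,G\rangle=-\frac1{2J_r^{(r+3)}}-\frac12\sum_{m\ge1}\langle\varphi_m,G\rangle^2 .
\end{equation}

Second, $\E[S(t)S(t')]=N^{-1}q(\max(t,t'))+(1-N^{-1})q(t+t')$. Moreover $N[q(t)-\e^{-t}]$ tends to $(t-t^2/2)\e^{-t}$ and is $O(\e^{-t/2})$ uniformly in $N$. It follows that $N\,\E[Z(t)Z(t')]$ is $O(\e^{-(t+t')/2})$ and converges to
\[
\e^{-\max(t,t')}-(1+tt')\e^{-t-t'}=\E[Z_\infty(t)Z_\infty(t')],\qquad Z_\infty(t)\coloneqq\mathbf 1_{\xi>t}-\e^{-t}-(\xi-1)t\e^{-t}.
\]
By dominated convergence, $N\,\E\langle\varphi_m,W\rangle^2$ and $N\,\E\langle W,W\rangle$ tend to the corresponding moments of
\[
W_\infty\coloneqq h\star Z_\infty(G)=H(\cdot+V)-G-(\xi-1)TG .
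\]
The variable $Z_\infty(t)$ has mean zero and is uncorrelated with $\xi$, and $(A\varphi_m)'=\lambda_m\varphi_m$. Therefore
\[
s_m\coloneqq\E\langle\varphi_m,W_\infty\rangle^2=\E\big[(A\varphi_m)(V)^2\big]-(1+\lambda_m^2)\langle\varphi_m,G\rangle^2
=2\lambda_m\langle\varphi_m,A\varphi_m\rangle-(1+\lambda_m^2)\langle\varphi_m,G\rangle^2 .
\]
The nonnegative sequence $(N\,\E\langle\varphi_m,W\rangle^2)_{m\ge0}$ converges termwise to $(s_m)$, and its sum converges to $\sum_ms_m<\infty$. It thus converges in $\ell^1$, and
\begin{equation}\label{variance}
\frac N2\,\E\langle W,QW\rangle\longrightarrow\frac12\sum_{m\ge1}\frac{s_m}{1-\lambda_m^2}.
\end{equation}
Adding the absolutely convergent series in Eqs.~\eqref{bias} and \eqref{variance}, we obtain
\[
N(\E\cE-\cE_N)\longrightarrow-\frac1{2J_r^{(r+3)}}+R_r .
\]
Together with Eq.~\eqref{shape}, this proves Eqs.~\eqref{main}.

\subsection{Application: densities with $r=0$}

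For $r=0$ the solution is $G(x)=\ln(1+\e^x)$, so $f(x)+f(-x)=1$. We show that every term of Eq.~\eqref{R} vanishes, following the computation of Ref.~\cite[Appendix A.1]{PR}. Let $T\varphi=\lambda\varphi$ and put $\Phi(x)\coloneqq(T\varphi)(x)=\int_{-x}^\infty f\varphi$. Then
\[
\langle\varphi,G\rangle=\int f\Phi=\lambda\Phi(\infty),\qquad
\langle\varphi,A\varphi\rangle=\int\Phi(x)\Phi(-x)\dd x=2\int\Phi(x)f(-x)\Phi(-x)\dd x=2\lambda\int\Phi\Phi'=\lambda\Phi(\infty)^2 .
\]
Hence $R_0=0$. Taking $f(x)$ as integration variable gives $J_0^{(1)}=\zeta(2)$, $J_0^{(0)}=2\zeta(3)$ and $J_0^{(3)}=\frac12$, so that
\[
\eta_0\hat E_0(N)=\zeta(2)-\frac1N\Big[1+2\zeta(3)\Big(1+\frac{\eta_1}{\eta_0^2}\Big)\Big]+o\Big(\frac1N\Big).
\]
For exponential costs this agrees with the exact value $\sum_{k\le N}k^{-2}$ \cite{LW,NPS}. For uniform costs it proves the prediction of Ref.~\cite{PR}.

\section{The new term for $r\to+\infty$}\label{sec:large}

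As in Refs.~\cite{HBM,CDMS}, we substitute $\Gamma(d+1)^{1/d}(\frac12+\frac xd)$ for the argument $x$ of all functions. Equation~\eqref{MP} and the definitions of $T$ and $A$ keep their form, with the kernels
\[
H(x)=(1+x/d)_+^d,\qquad h(x)=H'(x)=(1+x/d)_+^{d-1}.
\]
We have $R_r=d^{-1}\Gamma(d+1)^{1/d}\tilde R$, where $\tilde R$ is the sum \eqref{R} in the new variable. The prefactor tends to $1/\e$. In this section $d\ge3$, and constants do not depend on $d$. Both kernels are at most $\e^{x+1}$, and
\begin{equation}\label{kernels}
d\,[h(x)-\e^x]\to-(x+\tfrac12x^2)\e^x,\qquad d\,[H(x)-\e^x]\to-\tfrac12x^2\e^x .
\end{equation}
The left sides are bounded in absolute value by $C(1+x^2)\e^x$. This follows from Taylor's formula if $x^2<d/4$, and from the bound $\e^{x+1}$ otherwise.

We first need a uniform bound on $f$. Let $x_0$ be the median of $V$, so that $G(x_0)=\ln2$ and $G(x)=\E H(x+V)\ge\frac12H(x+x_0)$. Since $H(x)\ge1+x$, taking $x=x_0$ gives $x_0\le\frac12$. In the identity
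\begin{equation}\label{median}
\ln2=\int h(w)f(w-x_0)\dd w,
\end{equation}
the region $w>4$ contributes at most $\int_4^\infty h\e^{-H/2}\le2\e^{-5/2}$. So the region $w\le4$ contributes at least $\frac12$. As $h$ is log-concave,
\[
G(x_0+t)\ge\frac{h(4+t)}{2h(4)}\ge ct^2\qquad(t\ge0).
\]
Equation~\eqref{median} now gives $\ln2\le C\e^{2x_0}$. Thus $x_0$ is bounded and $f(x)\le C\e^{-cx_+^2}$.

It follows that $G(x)=\nu\e^x+O((1+x^2)\e^x/d)$, where $\nu\coloneqq\int\e^yf(y)\dd y$ stays in a compact subset of $(0,\infty)$. Every limit point of $\nu$ satisfies $\nu=\int\exp(y-\nu\e^y)\dd y=1/\nu$. Hence $\nu\to1$ and $f\to\exp(-\e^x)$. Since $H-h=xh/d$, we also have
\begin{equation}\label{GG}
d\,(G-G')(x)=\E[(x+V)h(x+V)]\longrightarrow(x+\text{const})\,\e^x,
\end{equation}
with the bound $C(1+|x|)\e^x$.

We identify $L^2(f)$ with $L^2(\R)$ through multiplication by $\sqrt f$. By dominated convergence, Eq.~\eqref{GG} then holds in norm, and Eq.~\eqref{kernels} holds in Hilbert--Schmidt norm for the associated operators. Let $\Pi$ be the projection orthogonal to $G'$. Since $G'=\nu\e^x+O(1/d)$, we have $\Pi\e^x=O(1/d)$, and $\Pi$ converges in norm to the projection $\Pi_\infty$ orthogonal to $\e^x$. Put $\chi\coloneqq\Pi_\infty(x\e^x)$. When the kernels \eqref{kernels} are evaluated at $x+y$ and projected on both sides, only the term $-xy\,\e^{x+y}$ survives. Therefore
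\[
d\,\Pi T\Pi\to-\chi\otimes\chi,\qquad d\,\Pi A\Pi\to-\chi\otimes\chi,\qquad d\,\Pi G\to\chi,\qquad Q\to\Pi_\infty ,
\]
and
\[
d^2\tilde R=d^2\operatorname{Tr}\big(Q\,\Pi T\Pi\,\Pi A\Pi\big)-d^2\langle\Pi G,Q\,\Pi G\rangle\longrightarrow\langle\chi,\chi\rangle^2-\langle\chi,\chi\rangle .
\]
With $t=\e^x$, the number $\langle\chi,\chi\rangle$ is the variance of $\ln t$ under the density $t\e^{-t}$. This equals $(\ln\Gamma)''(2)=\zeta(2)-1$. Equation~\eqref{Rvalues} follows, and the theorem is proved.

\section{Conclusions}\label{sec:conc}

At every $N$, the dual potentials solve the M\'ezard--Parisi equations with one exponential replaced by the empirical tail of a rescaled uniform point of the simplex. The corrections $\Delta\phi_r^{(k)}N^{-k/d}$ and $\Delta\hat F_r^T$ come from the expansion of the hazard rate of the costs. The corrections $\Delta\hat F_r^F$ and $\sigma R_r/N$ come from the mean and the covariance of that empirical tail.

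The new term is small for large $r$: by Eq.~\eqref{Rvalues}, $R_r\approx-0.084/r^2$. We have not determined its sign for moderate $r\ne0$, nor whether it has any zero other than $r=0$.

\appendix

\section{Two probabilistic estimates}\label{app:prob}

\emph{The tail of the law.} Take two laws that agree on $[0,\delta]$, each with a finite moment of positive order. Couple the two matrices so that an entry at most $\delta$ in either matrix is equal in both. We use a crude form of the usual expansion argument \cite{Talagrand}. Call an entry \emph{cheap} if it is at most $\delta/3$, which has probability $p>0$. Except with probability at most
\[
2N\e^{-pN/8}+4^N(1-p)^{p^2N^2/4}=O(\e^{-cN}),
\]
every row and column has at least $pN/2$ cheap entries, and every submatrix with both sides at least $pN/2$ contains one.

On this event, suppose that an optimal $\pi$ has $w_{i\pi(i)}>\delta$. There are then rows $k,l\ne i$ such that $(i,\pi(k))$, $(k,\pi(l))$ and $(l,\pi(i))$ are cheap. Reassigning along this cycle, or exchanging the columns of $i$ and $k$ if $k=l$, lowers the cost. This is a contradiction, so the two optimal costs are equal on the event.

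To treat its complement, note that if the optimal cost exceeds $Nt$, no assignment has all its entries at most $t$. By Hall's theorem some $k\times(N+1-k)$ submatrix then has all its entries larger than $t$. This has probability at most $4^N\Prob(w>t)^N\le(Ct^{-\alpha})^N$. For large $N$ the optimal cost therefore has second moment $O(N^2)$. By the Cauchy--Schwarz inequality the two averages differ by $O(\e^{-cN})$.

\emph{The event $\Omega_N$.} By Lemma~\ref{lem:simplex} we may write $\xi_j=\xi_j^0/\bar\xi$, where the $\xi_j^0$ are independent standard exponentials and $\bar\xi$ is their average. Let $Z^0$ be the analogue of $Z$ for the $\xi_j^0$. Apply Bernstein's inequality to the number of points in each of the $O(N^2)$ intervals with endpoints of the form $-\ln(i/N)$, and use monotonicity between these endpoints. This gives the second bound of Eq.~\eqref{good} for $Z^0$, with probability $1-O(N^{-L})$. With the same probability, $\max_j\xi_j^0\le C\ln N$ and $|\bar\xi-1|\le CN^{-1/2}\ln N$. Finally,
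\[
Z(t)=Z^0(\bar\xi t)+(\e^{-\bar\xi t}-\e^{-t}).
\]
The last bracket and its derivative are $O(|\bar\xi-1|)$, so its increments are $O(|\bar\xi-1|\,|t-t'|^{1/2})$. This proves Eq.~\eqref{good}.

\section{Existence, uniqueness and stability of $G$}\label{app:G}

We prove Lemma~\ref{lem:G}. Let $h/2\le\kappa\le2h$, let $K(x)\coloneqq\int_{-\infty}^x\kappa$, and let $S$ be a tail function obeying Eq.~\eqref{Sbound}. A \emph{solution} for $(\kappa,S)$ is a pair of finite nondecreasing functions with $a=\kappa\star\e^{-b}$ and $b=\kappa\star S(a)$.

\emph{Bounds.} Any solution has $a\ge\frac12\e^{-b(0)}H$, and $b(+\infty)=\infty$ because $a$ is finite. By dominated convergence both functions are continuous and vanish at $-\infty$. Thus $a(x)=\E K(x+U)$, where $U$ has tail $\e^{-b}$ and is unbounded above. So $a$ is an increasing bijection from $\R$ onto $(0,\infty)$.

Shift the solution so that $a(0)=1$. Then $S(a)\ge\frac14$ on the negative half-line, so $b\ge H/8$. Next,
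\[
1=a(0)\le2\e^{-b(0)/2}\int h\,\e^{-H/16}=32\,\e^{-b(0)/2},
\]
so $a\ge2^{-11}H$. Equation~\eqref{smooth}, whose proof gives the exponent $d$ in place of $2d+1$ when $\kappa\le2h$, now yields the upper bounds in Eq.~\eqref{envelope} for $a$ and $b$. All constants depend only on $d$ and $c_0$. Bounded shifts preserve Eq.~\eqref{envelope}, up to a change of constants.

\emph{Compactness and existence.} Suppose that $\kappa_n\to\kappa$ pointwise and $S_n(t)\to\e^{-t}$ uniformly, with a common $c_0$. Take solutions for $(\kappa_n,S_n)$ that obey Eq.~\eqref{envelope} uniformly. By Helly's theorem a subsequence converges pointwise, and by dominated convergence the limit is a solution for $(\kappa,\e^{-t})$. The limit is continuous and the functions are monotone, so the convergence is locally uniform. By Eq.~\eqref{envelope} it holds in $X$.

For a fixed $\kappa$, apply the derivation of Eq.~\eqref{system} to costs with hazard rate $\kappa/N$, and choose one outcome in $\Omega_N$ for each large $N$. This provides such a sequence, so a solution for $(\kappa,\e^{-t})$ exists.

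\emph{Uniqueness.} (For $\kappa=h$ and $r>0$, uniqueness in Eq.~\eqref{MP} is due to Salez \cite{Salez}.) Let $(a,b)$ and $(\tilde a,\tilde b)$ be solutions for $(\kappa,\e^{-t})$. Put $V=a^{-1}(\xi)$ and $\tilde V=\tilde a^{-1}(\xi)$, with the same exponential $\xi$. If $\tilde V-V$ is not constant, shift one solution so that the event $B=\{\tilde V>V\}$ has probability in $(0,1)$. Split $b=b_1+b_2$, where
\[
b_1(x)=\E[K(x+V)\mathbf 1_B],\qquad b_2(x)=\E[K(x+V)\mathbf 1_{B^c}].
\]
Let $U_1$ and $U_2$ be independent, with tails $\e^{-b_1}$ and $\e^{-b_2}$. Then
\[
\Prob(U_1<U_2)=\int\e^{-b}\dd b_1=\E[a(V)\mathbf 1_B]=\E[\xi\mathbf 1_B].
\]
The second solution gives the same value. But $\tilde b_1\ge b_1$, strictly for large $x$, and $\tilde b_2\le b_2$. Hence $\Prob(\tilde U_1<\tilde U_2)>\Prob(U_1<U_2)$, a contradiction. The solution is therefore unique up to shifts.

Since $(b,a)$ is also a solution, $b=a(\cdot+2u)$ for some $u$. Then $G_\kappa\coloneqq a(\cdot+u)$ is the unique finite nondecreasing solution of $G_\kappa=\kappa\star\e^{-G_\kappa}$.

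\emph{Conclusion.} With $a(0)=1=b(-2u)$, Eq.~\eqref{envelope} shows that $u$ is bounded uniformly in $\kappa$. So $G_\kappa$ obeys Eq.~\eqref{envelope}, and $G_\kappa(0)\ge\frac12H(1)\e^{-G_\kappa(1)}$ is bounded below as well as above. The normalization $a(0)=G_N(0)$ in Lemma~\ref{lem:G} therefore differs from $a(0)=1$ by a bounded shift, which proves the stated bounds. By compactness and uniqueness, $G_N\to G$ in $X$. Along any sequence of outcomes in $\Omega_N$, every limit point of $(a,b)$ is a solution for $(h,\e^{-t})$ with $a(0)=G(0)$, and hence equals $(G,G)$. \qed

\section{The operator $T$}\label{app:T}

We prove Lemma~\ref{lem:T}. The functions $h\star g$ with $|g(y)|\le\e^{-cy_+^d}$ are locally equicontinuous, because translations are continuous in $L^1$. By Eq.~\eqref{smooth} they are uniformly $o(\omega)$ at $\pm\infty$. Hence $T$ is compact on $X$.

On $L^2(\R)$, the operator $T$ has the symmetric kernel $\sqrt{f(x)}\,h(x+y)\sqrt{f(y)}$, and likewise $A$ with $H$. Where $x+y>0$ we have $\max(x,y)=\max(|x|,|y|)$. So $A$ is Hilbert--Schmidt, and so is $T$ if $d\ge1$. If $d<1$, the kernel $\min(h,n)$ gives a Hilbert--Schmidt operator. By Young's inequality it differs from $T$ in norm by at most $\int(h-n)_+$, which tends to zero. Thus $T$ is compact in every case.

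The function $G(x)=\E H(x+V)$ is locally absolutely continuous, with $G'(x)=\E h(x+V)$ almost everywhere. For $d\ge1$ this is $O((1+x_+)^{d-1})$. For $d<1$, choose $w_0$ with $H(w_0)=\frac12$, and for $t>0$ put $M(t)\coloneqq\sup_x[f(x)-f(x+t)]$. Splitting the integral at $w_0$ gives
\[
M(t)\le\sup_x[G(x+t)-G(x)]=\sup_x\int h(w)\big[f(w-x-t)-f(w-x)\big]\dd w\le\tfrac12M(t)+h(w_0)\,t ,
\]
so $G$ is Lipschitz. In both cases $V$ has the density $fG'=O(\e^{-cx_+^d})$. Therefore $G'=h\star(fG')$ is continuous and positive, belongs to $X$, and is fixed by $T$.

Finally, for $\varphi=G'\psi\in L^2(f)$, the relation $TG'=G'$ gives
\[
\langle\varphi,\varphi\rangle\mp\langle\varphi,T\varphi\rangle=\frac12\iint h(x+y)\,(fG')(x)\,(fG')(y)\,[\psi(x)\mp\psi(y)]^2\dd x\dd y\ge0 .
\]
The weight is positive on $x+y>0$. With the upper sign, equality forces $\psi$ to be constant. With the lower sign, it forces $\psi=0$. \qed

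\end{document}
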